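# A Short Proof and a Correction of a Convergence Theorem for Quadratically Constrained Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short convergence proof for the branch and bound algorithm of Al-Khayyal, Larsen and Van Voorhis. Their theorem states that, for a feasible problem and consistent branching, every accumulation point of the linear programming solutions is optimal. A two-variable example shows that this statement is false as printed. Under the original hypotheses, we prove that every accumulation point is feasible, and that optimality holds for the solutions that supply the selected lower bounds, hence along every path of the tree. We prove the printed conclusion in full when the branching is also exhaustive, which is automatic if every variable occurs squared. For merely consistent branching, we give a necessary and sufficient condition for a subsequential limit to be optimal.

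**Key words:** Quadratic constraints, branch and bound, convergence, König's lemma, global optimization.

## 1. Introduction

Pooling, circuit layout and modular design all lead to optimization models with nonconvex quadratic constraints. A standard way to solve them is to replace each product by linear bounds valid on a hyperrectangle, and then to subdivide the hyperrectangle. The process may be infinite and its iterates may all be infeasible, so its justification rests on a theorem about accumulation points.

The approach goes back to Falk and Soland [4], McCormick [9] and Al-Khayyal and Falk [1]. Sherali and Tuncbilek [10] treat polynomial programs by multiplying bound constraints. Horst [5, 6] and Horst and Tuy [7] give a general convergence theory, which is applied by verifying limiting properties of the bounding and deletion rules along nested sequences of sets. Al-Khayyal, Larsen and Van Voorhis [3] follow this pattern for the general quadratic program (GQP)

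$$
\begin{aligned}
\min\ & f(x)=x^TQ^0x+c^0x\\
\text{s.t. } & g^p(x)=x^TQ^px+c^px-b^p\le 0, \qquad p=1,\dots,P,\\
& x\in S\cap\Omega .
\end{aligned}
$$

Here the $Q^p$ are arbitrary real $n\times n$ matrices, $S=\{x: Ax\le d\}$, and $\Omega$ is a compact hyperrectangle. We assume throughout that GQP is feasible and write $v^*$ for its optimal value.

Theorem 1 of [3] asserts that, if the branching is consistent, every convergent subsequence of the linear programming solutions has an optimal limit. **This cannot be proved as printed, because it is false.** The argument in [3] passes to nested hyperrectangles, and an arbitrary subsequence need not contain a nested one. We prove the assertion for subsequences along a path, and for a larger class, with no added hypothesis. We prove it for all subsequences when the branching is exhaustive. We then determine exactly which subsequences satisfy it in general.

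The ingredients are classical. The product identities are those underlying [1, 9, 10], the validity of the least lower bound is standard [4, 7], and the tree argument is König's lemma [8]. The simplification lies in how the last is used. Instead of extracting a nested sequence, we show that the relaxation error tends to zero over the whole tree, after which it suffices to take limits in two inequalities. We do not need the envelope property, the gap estimate that [3] imports from [2], limits of the auxiliary variables, monotonicity of the lower bounds, or any general convergence theorem.

Section 2 gives the relaxation and its error bound. Section 3 contains the algorithm and the convergence proof, and Section 4 the counterexample.

## 2. A Linear Programming Relaxation

Let $B=\{x:\ell\le x\le L\}\subseteq\Omega$. Write $Q^p_j$ for row $j$ of $Q^p$, and let $m^p_j$ and $M^p_j$ be the minimum and maximum of $Q^p_jx$ on $B$. Put

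$$
\begin{aligned}
\varphi^p_j(x)&=\max\{\ell_jQ^p_jx+m^p_jx_j-\ell_jm^p_j,\ \ L_jQ^p_jx+M^p_jx_j-L_jM^p_j\},\\
\psi^p_j(x)&=\min\{\ell_jQ^p_jx+M^p_jx_j-\ell_jM^p_j,\ \ L_jQ^p_jx+m^p_jx_j-L_jm^p_j\}.
\end{aligned}
$$

The relaxation of [3], which we call $LP(B)$, is

$$
\begin{aligned}
\min\ & \textstyle\sum_j\varphi^0_j(x)+c^0x\\
\text{s.t. } & \varphi^p_j(x)\le t^p_j\le\psi^p_j(x), && j=1,\dots,n,\ \ p=1,\dots,P,\\
& \textstyle\sum_j t^p_j+c^px\le b^p, && p=1,\dots,P,\\
& x\in S\cap B.
\end{aligned}
$$

With $|Q^p|$ denoting the entrywise absolute value, define

$$\delta(B)=\max_{0\le p\le P}\,(L-\ell)^T|Q^p|(L-\ell).$$

LEMMA 1. (a) *If $x\in B$ is feasible in GQP, then $LP(B)$ is feasible and its value is at most $f(x)$.*

(b) *If $(x,t)$ solves $LP(B)$ with value $v$, then $v\le f(x)\le v+\delta(B)$ and $g^p(x)\le\delta(B)$ for $p=1,\dots,P$.*

*Proof.* For $x\in B$ and $y=Q^p_jx$, expanding the products gives

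$$
\begin{aligned}
x_jy-\varphi^p_j(x)&=\min\{(x_j-\ell_j)(y-m^p_j),\ (L_j-x_j)(M^p_j-y)\},\\
\psi^p_j(x)-x_jy&=\min\{(x_j-\ell_j)(M^p_j-y),\ (L_j-x_j)(y-m^p_j)\}.
\end{aligned}
$$

Each product lies between $0$ and $(L_j-\ell_j)(M^p_j-m^p_j)$, and $M^p_j-m^p_j=\sum_i|Q^p_{ji}|(L_i-\ell_i)$. Summing the first identity over $j$, we get

$$0\le x^TQ^px-\sum_j\varphi^p_j(x)\le\delta(B),\qquad p=0,\dots,P. \tag{1}$$

For (a), take $t^p_j=x_jQ^p_jx$, which lies between $\varphi^p_j(x)$ and $\psi^p_j(x)$ by the identities, and use (1) with $p=0$. For (b), combine (1) with $v=\sum_j\varphi^0_j(x)+c^0x$ and $\sum_j\varphi^p_j(x)+c^px\le b^p$. q.e.d.

## 3. A Branch and Bound Algorithm

Nodes are numbered in order of creation. Node $q$ carries a hyperrectangle $\Omega^q$ and a lower bound $\bar z^q$, which we call its *label*. The best feasible value found so far is $z^*$. The algorithm of [3] runs as follows.

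1. Set $z^*:=\infty$. Start the list with node $0$, where $\Omega^0=\Omega$ and $\bar z^0=-\infty$.
2. If the list is empty, stop.
3. *Select* a node $q$ of least label, remove it from the list, and solve $LP(\Omega^q)$. If this is infeasible, go to Step 2. Otherwise let $(x^q,t^q)$ be a solution and $v(q)$ its value.
4. If $x^q$ is feasible in GQP and $f(x^q)<z^*$, record $x^q$, set $z^*:=f(x^q)$, and delete all listed nodes with label at least $z^*$. Then, in any case, go to Step 2 if $v(q)\ge z^*$.
5. Split $\Omega^q$ into two, or finitely many, hyperrectangles. List them as the sons of $q$, each with label $v(q)$, and go to Step 3.

Step 4 merges the three cases of Step 4 in [3]. The two forms are equivalent because $v(q)\le f(x^q)$.

Write $\delta_q=\delta(\Omega^q)$. The branching is *consistent* if $\delta_q\to0$ along every infinite path of the tree. This is the hypothesis of [3]. It is *exhaustive* if $\operatorname{diam}\Omega^q\to0$ along every infinite path. Since $|Q^p_{jj}|(L_j-\ell_j)^2\le\delta(B)$, consistent branching is exhaustive whenever every variable occurs squared, that is, whenever for each $j$ some $Q^p_{jj}$ is nonzero.

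For a selected node $q\ne0$, let $\pi(q)$ be its father. Then $\bar z^q=v(\pi(q))$, so $x^{\pi(q)}$ is the solution that supplied the bound on which $q$ was selected.

THEOREM 1. *Suppose that GQP is feasible, the branching is consistent, and the algorithm does not stop.*

(i) *Every accumulation point of $\{x^q\}$ is feasible in GQP.*

(ii) *Every accumulation point of $\{x^{\pi(q)}\}$ is optimal. In particular, so is every accumulation point of the solutions $x^q$ along an infinite path.*

(iii) *If the branching is also exhaustive, every accumulation point of $\{x^q\}$ is optimal.*

*Proof.* We first check that

$$\bar z^q\le v^*\quad\text{for every selected node } q. \tag{2}$$

No listed label exceeds $z^*$, so (2) holds once $z^*\le v^*$. As long as $z^*>v^*$, Step 3 always finds on the list a node that contains an optimal point and has label at most $v^*$. Indeed, the root is such a node, and such a node is not deleted. When it is selected, Lemma 1(a) gives $v(q)\le v^*<z^*$, so it is split and a son takes its place. Since Step 3 selects the least label, (2) follows.

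Next, $\delta_q\to0$ over the whole tree. A son's $\delta$ is at most its father's, so for $\epsilon>0$ the nodes with $\delta_q\ge\epsilon$, if any, form a subtree containing the root. If it were infinite, we could step forever to a son with infinitely many descendants in it. The resulting path would contradict consistency.

By Lemma 1(b) and (2),

$$g^p(x^q)\le\delta_q\quad(p=1,\dots,P),\qquad f(x^{\pi(q)})\le\bar z^q+\delta_{\pi(q)}\le v^*+\delta_{\pi(q)}.$$

Since $S\cap\Omega$ is closed, the first inequality gives (i). Each node has finitely many sons, so $\pi(q)\to\infty$, and the second inequality together with (i) gives (ii). The statement about paths is included because each node of an infinite path is the father of a selected node.

If the branching is exhaustive, the subtree argument applies equally to $\operatorname{diam}\Omega^q$. Both $x^q$ and $x^{\pi(q)}$ lie in $\Omega^{\pi(q)}$, so $x^q-x^{\pi(q)}\to0$, and (iii) follows from (ii). q.e.d.

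Any remaining subsequence is settled by quantities that the algorithm computes.

COROLLARY 1. *Suppose that GQP is feasible, the branching is consistent, and the algorithm does not stop. Then the selected labels $\bar z^q$ tend to $v^*$. If a subsequence $\{x^q\}_{q\in K}$ converges to $\bar x$, then*

$$f(\bar x)-v^*=\lim_{q\in K}\,\bigl(v(q)-\bar z^q\bigr),$$

*and $\bar x$ is optimal if and only if this limit is zero.*

*Proof.* The sequence $\{x^{\pi(q)}\}$ is bounded, so (ii) gives $f(x^{\pi(q)})\to v^*$. By Lemma 1(b), $f(x^q)-v(q)\to0$. Hence $\bar z^q=v(\pi(q))\to v^*$, and $v(q)\to f(\bar x)$ along $K$. Finally, $\bar x$ is feasible by (i). q.e.d.

## 4. An Example

We show that exhaustiveness cannot be dropped from (iii), so that Theorem 1 of [3] needs correction. Consider

$$
\begin{aligned}
\min\ & x_1^2-x_2\\
\text{s.t. } & x_1x_2\le0,\\
& -1\le x_1\le2,\quad 0\le x_2\le1,
\end{aligned}
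$$

with $S=\mathbb R^2$ and

$$Q^0=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad Q^1=\begin{bmatrix}0&1\\0&0\end{bmatrix}.$$

The unique optimal solution is $(0,1)$, and $v^*=-1$.

In Step 5, always bisect the range of $x_1$. A node of depth $k$ is then $[\alpha,\beta]\times[0,1]$ with $\beta-\alpha=h=3\cdot2^{-k}$. It has $\delta_q=\max\{h^2,h\}$, so the branching is consistent. The objective of its relaxation is

$$\max\{2\alpha x_1-\alpha^2,\ 2\beta x_1-\beta^2\}-x_2 .$$

The constraints include $\alpha x_2\le t^1_1$, $t^1_2=0$ and $t^1_1+t^1_2\le0$, and therefore imply

$$\alpha x_2\le0. \tag{3}$$

Call a node *central* if $\alpha<0<\beta$. For $s=1,\frac14,\frac1{16},\dots$, bisection acts on the central ranges by

$$[-s,2s]=[-s,\tfrac s2]\cup[\tfrac s2,2s],\qquad [-s,\tfrac s2]=[-s,-\tfrac s4]\cup[-\tfrac s4,\tfrac s2].$$

Thus splitting a central node produces exactly one central son.

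At a central node, the point $(0,1)$ extends to a feasible solution of the relaxation, as in Lemma 1(a). Hence

$$v(q)\le-1-\min\{\alpha^2,\beta^2\}<-1\le z^*.$$

A selected central node is therefore always split, and its sons, whose labels are below $-1$, are never deleted. In particular the algorithm does not stop. By Corollary 1 the least label on the list tends to $-1$, so no node with label below $-1$ waits forever. Consequently both sons of every central node are selected.

It follows that Step 3 solves the relaxation on

$$[\tfrac s2,2s]\times[0,1]\qquad\text{for every } s=1,\tfrac14,\tfrac1{16},\dots \tag{4}$$

Each of these relaxations is feasible, because $(s/2,0)$ is feasible in GQP. Since $\alpha=s/2>0$, inequality (3) forces $x^q_2=0$. These solutions converge to $(0,0)$, whose objective value is $0>v^*$. This happens however ties are broken.

The rectangles (4) have pairwise disjoint interiors, so no subsequence of them is nested. This is the case that the proof in [3] does not cover.

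## 5. Concluding Remarks

Convergence of the method rests on three facts: the relaxation errs by at most $\delta_q$, the selected label never exceeds $v^*$, and consistency forces $\delta_q\to0$ over the whole tree.

The defect in the original statement arises because a node is selected on its father's bound, while its own relaxation may have a much larger value. The algorithm itself needs no change. For a feasible problem with consistent branching, its lower bounds converge to $v^*$ in every infinite run, and reporting $x^{\pi(q)}$ in place of $x^q$ makes every accumulation point optimal.

## References

1. Al-Khayyal, F. A. and Falk, J. E. (1983), Jointly Constrained Biconvex Programming, *Mathematics of Operations Research* **8**, 273–286.
2. Al-Khayyal, F. A. and Larsen, C. (1990), Global Optimization of a Quadratic Function Subject to a Bounded Mixed Integer Constraint Set, *Annals of Operations Research* **25**, 169–180.
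3. Al-Khayyal, F. A., Larsen, C., and Van Voorhis, T. (1995), A Relaxation Method for Nonconvex Quadratically Constrained Quadratic Programs, *Journal of Global Optimization* **6**, 215–230.
4. Falk, J. E. and Soland, R. M. (1969), An Algorithm for Separable Nonconvex Programming Problems, *Management Science* **15**, 550–569.
5. Horst, R. (1986), A General Class of Branch-and-Bound Methods in Global Optimization with Some New Approaches for Concave Minimization, *Journal of Optimization Theory and Applications* **51**, 271–291.
6. Horst, R. (1988), Deterministic Global Optimization with Partition Sets Whose Feasibility Is Not Known: Application to Concave Minimization, Reverse Convex Constraints, DC-Programming, and Lipschitzian Optimization, *Journal of Optimization Theory and Applications* **58**, 11–37.
7. Horst, R. and Tuy, H. (1993), *Global Optimization: Deterministic Approaches*, Second Edition, Springer-Verlag, Berlin.
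8. König, D. (1927), Über eine Schlussweise aus dem Endlichen ins Unendliche, *Acta Scientiarum Mathematicarum (Szeged)* **3**, 121–130.
9. McCormick, G. P. (1976), Computability of Global Solutions to Factorable Nonconvex Programs: Part I – Convex Underestimating Problems, *Mathematical Programming* **10**, 147–175.
10. Sherali, H. D. and Tuncbilek, C. H. (1992), A Global Optimization Algorithm for Polynomial Programming Problems Using a Reformulation-Linearization Technique, *Journal of Global Optimization* **2**, 101–112.
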